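# Sharp Radius Exponents for Averaged Linear TD(0): A Robust–Fast Trade-off for Nonincreasing Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Orabona (2026) proved that one stepsize schedule gives unprojected linear TD(0) both a robust rate $\widetilde O(\tau R^2/\sqrt T)$ and a fast rate $\widetilde O(\tau^2R^2/(\omega T))$. Here rewards and features are bounded by one, $R$ bounds the norm of the TD fixed point, $\tau$ is the mixing time, and $\omega$ is the curvature. We determine how far the two factors $R^2$ can be lowered, in the worst case over dimension and discount factor.

First, the minimax robust rate over all estimators is $\min\{R,\sqrt{\tau R^3/T}\}$, up to logarithms. Second, consider TD(0) with deterministic nonincreasing stepsizes in $(0,1]$ and stepsize-weighted averaging, and fix $\tau$ above an absolute constant. Up to logarithms and a polynomial burn-in, a schedule tuned to $R$ can guarantee both $R^p/\sqrt T$ and $R^q/(\omega T)$ if and only if
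$$p\ge\tfrac32,\qquad q\ge\tfrac32,\qquad 2p+q\ge5 .$$
Thus no such schedule is optimal in both regimes. If the schedule may not depend on $R$, the known pair $(2,2)$ is optimal. Dropping data attains $(3/2,1)$, so the trade-off comes from updating on consecutive transitions.

## 1. Introduction

Finite-time bounds for temporal-difference (TD) learning are of two kinds. Robust bounds decay as $1/\sqrt T$ and do not involve the curvature $\omega$. Fast bounds decay as $1/(\omega T)$. Lee and Orabona (2026) obtained both, with high probability, from one run of plain TD(0). They show that the iterates stay in a ball whose radius is of order $R=\max\{1,\|\theta^*\|\}$, and both of their rates are proportional to $R^2$.

This factor matters. The radius can be as large as the effective horizon $1/(1-\gamma)$ even with well-conditioned features, and it is the only route by which the horizon enters the robust bound. We therefore ask which powers of $R$ are necessary, and whether one stepsize can attain the best power in both regimes.

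**The three-halves law.** We show that no estimator has a robust rate better than $\min\{R,\sqrt{\tau R^3/T}\}$ uniformly over dimensions and discount factors. A nearly constant feature can turn rewards of size one into TD errors of size $\sqrt R$, and a regression problem can be hidden in those errors. Plain TD(0), tuned to $R$, matches this bound up to logarithms after a polynomial burn-in.

**The trade-off.** Attaining that rate requires stepsizes of order at least $\sqrt{R/T}$ on average. We construct a four-state example on which nonincreasing stepsizes of this size bias every iterate, on every trajectory, by enough to spoil the fast rate. For the stepsize-weighted average, the optimal exponent pairs form the segment from $(3/2,2)$ to $(7/4,3/2)$.

**Approach to the upper bounds.** The usual estimate of the Markovian bias multiplies the noise level $\sqrt R$ by the radius $R$. That loses too much to reach the exponent $3/2$. We show that the two worst cases cannot occur together: when the noise is large, every direction with a large mean value also has substantial curvature (Lemma C.1).

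## 2. Related Work

Robust rates under Markovian sampling are due to Bhandari et al. (2018) and Liu and Olshevsky (2021) with projections, and to Lee and Orabona (2025, 2026) without them. All are quadratic in the radius. The last paper is the closest to ours. We use its setting, its averaging rule, and its strategy of proving boundedness inductively before deriving both rates. Kobeissi and Berthier (2026) obtain an eigenvalue-free $1/T$ rate for i.i.d. samples. Their bound depends on the dimension and the discount factor, so it is consistent with ours.

Khamaru et al. (2021) and Li, Lan and Pananjady (2023) prove instance-dependent lower bounds for policy evaluation. The former also give simulations in which averaged TD is suboptimal. We are not aware of earlier work that identifies the radius exponent of the robust rate or a trade-off between the two rates.

Several ingredients are borrowed.

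- Slowly refreshed samples are a standard way to put $\tau$ into a lower bound (Duchi et al., 2012; Nagaraj et al., 2020).
- Huo et al. (2023) characterize the bias of Markovian linear stochastic approximation, which is proportional to the stepsize. Nagaraj et al. (2020) show that data dropping can beat constant-stepsize SGD in regression. Our example gives the worst-case size of this bias in $R$, pathwise and for every nonincreasing schedule in $(0,1]$.
- Data dropping for TD appears in Patil et al. (2023) and Samsonov et al. (2024).
- Comparison with a lagged iterate follows Bhandari et al. (2018), and Lemma 3.1 uses a standard second-moment inequality (see Lakshminarayanan and Szepesvári, 2018).

## 3. Setting and Assumptions

An *instance* consists of a finite irreducible aperiodic chain $P$ with stationary law $\pi$, an initial state, a discount $\gamma\in(0,1)$, rewards $|r(s,s')|\le1$, and features $\|\phi(s)\|\le1$. The feature matrix $\Phi$ has full column rank. General bounds $r_\infty,\phi_\infty$ reduce to this case by scaling, and $R$ then bounds $\phi_\infty\|\theta^*\|/r_\infty$.

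Write $V_v=\Phi v$, $D=\operatorname{diag}(\pi)$, $\phi_t=\phi(s_t)$ and $Z_t=(s_t,s_{t+1})$. Let $\pi_Z$ be the stationary law of $Z_t$. With expectations under $\pi_Z$, put
$$A=\mathbb E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top],\qquad b=\mathbb E[r(s,s')\phi(s)],\qquad \theta^*=A^{-1}b .$$

For $R\ge2$ and $\tau\ge1$, the class $\mathcal M(R,\tau)$ contains all instances, of any dimension and discount, with $\|\theta^*\|\le R$ and
$$\max_s\|P^j(s,\cdot)-\pi\|_{\rm TV}\le4\cdot2^{-(j+1)/\tau}\qquad(j\ge0).\tag{1}$$
This is the mixing condition of Lee and Orabona (2026), written for the state chain.

**Algorithm.** Starting from $\theta_0=0$, TD(0) computes
$$\theta_{t+1}=\theta_t+\eta_t\delta_t\phi_t,\qquad \delta_t=r(Z_t)+(\gamma\phi_{t+1}-\phi_t)^\top\theta_t .$$
It outputs $\bar\theta_T=S_T^{-1}\sum_{t<T}\eta_t\theta_t$, where $S_T=\sum_{t<T}\eta_t$. We call a schedule *monotone* if it is deterministic and $1\ge\eta_0\ge\eta_1\ge\dots>0$.

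**Error.** We use the TD potential $\mathcal E(\theta)=f(\theta)-f(\theta^*)=F(\theta-\theta^*)$, where
$$F(v)=v^\top Av=(1-\gamma)\|V_v\|_D^2+\gamma\|V_v\|_{\rm Dir}^2,\qquad \|V\|_{\rm Dir}^2=\tfrac12\mathbb E(V(s)-V(s'))^2 .$$
Let $\omega=(1-\gamma)\lambda_{\min}(\Phi^\top D\Phi)$. Since $F(v)\le\|v\|\|Av\|$, we have
$$\omega\|v\|^2\le F(v)\le\|Av\|^2/\omega.\tag{2}$$

The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. Let $\delta(e,z)$ be the TD error of the parameter $\theta^*+e$ on the transition $z$, and put $\sigma^2=1+F(\theta^*)$.

**Lemma 3.1 (Noise level).** If $\|\theta^*\|\le R$ and $R\ge1$, then $F(\theta^*)\le R$, $\sigma^2\le2R$, and $\mathbb E\,\delta(e,Z)^2\le6(\sigma^2+F(e))$.

*Proof.* We have $F(\theta^*)=b^\top\theta^*\le R$. By stationarity,
$$\mathbb E(\gamma V_v(s')-V_v(s))^2=2F(v)-(1-\gamma^2)\|V_v\|_D^2\le2F(v).$$
The TD error is the reward plus two such differences, with $v=\theta^*$ and $v=e$. ∎

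## 4. Main Results

### 4.1 A Lower Bound for All Estimators

**Theorem 4.1 (Three-halves law).** Let $R\ge2$, $\tau\ge1$ and $T\ge1$. Let $\hat\theta$ be any estimator, possibly randomized, that knows $R,\tau,\gamma,r,\phi$ and observes $s_0,\dots,s_T$. On some instance of $\mathcal M(R,\tau)$, with probability at least $2/7$,
$$\mathcal E(\hat\theta)\ge\frac1{40000}\min\Big\{R,\sqrt{\frac{\tau R^3}{T}}\Big\}.$$

The proof is in Appendix A. Its instances have a constant reward, $\gamma=1-1/R$, and dimension of order $R+\sqrt{RT/\tau}$.

**Proof sketch.** One feature equals $1\pm R^{-1/2}$, and the reward drives its weight to order $R$. This produces value fluctuations of order $\sqrt R$. The other weights must cancel the predictable part of these fluctuations. That is a regression problem with radius $R$, noise level $\sqrt R$, and $T/\tau$ independent samples.

### 4.2 The Trade-off for Monotone Schedules

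**Theorem 4.2 (Two obstructions).** There are absolute constants $c,R_0,\tau_0$ with the following property. Take $R\ge R_0$, $T\ge1$ and a monotone schedule, and put $a=S_T/\sqrt T$.

1. On a one-state instance of $\mathcal M(R,\tau_0)$,
$$\mathcal E(\bar\theta_T)\ge c\min\Big\{R,\frac{R^2}{a\sqrt T}\Big\}\quad\text{and}\quad\omega\,\mathcal E(\bar\theta_T)\ge c\min\Big\{1,\frac{R^2}{a^2T}\Big\}.$$
2. On a four-state, two-feature instance of $\mathcal M(R,\tau_0)$ that depends only on $R$, every trajectory satisfies
$$\omega\,\mathcal E(\bar\theta_T)\ge c\min\Big\{1,\frac{a^2R}{T}\Big\}.$$

Consequently, suppose that $\mathcal E(\bar\theta_T)\le\min\{K_r/\sqrt T,\,K_f/(\omega T)\}$ holds with positive probability on each instance of $\mathcal M(R,\tau_0)$, and that $T>K_f/c$. Then
$$K_f\ge cR^{3/2}\qquad\text{and}\qquad K_r^2K_f\ge c^3R^5.\tag{3}$$

The proof is in Appendix B. Remark B.2 extends (3) to arbitrary convex averages when the schedule does not depend on $T$.

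**Proof sketch.** Small steps cannot travel a distance $R$ in time, which gives part 1. For part 2, the chain runs around a short cycle. With frozen weights, the value differences would cancel over a lap. However, a TD error of size $\sqrt R$ changes one weight in the middle of the lap, leaving a residue of size $\eta\sqrt R$. This residue acts like an error in the reward, and a direction of curvature $1/R$ amplifies it.

### 4.3 Matching High-Probability Upper Bounds

Fix $a\ge1$ and a failure probability $\alpha\in(0,1)$. Let $n_0=\lceil a^6\tau^5\rceil$, and divide time into epochs $j=0,1,\dots$ of lengths $n_j=2^jn_0$. In epoch $j$, use
$$\eta_t=\frac{a}{C_0L_j^{10}\sqrt{\tau n_j}},\qquad L_j=\log\frac{32\cdot4^jn_0\tau}{\alpha},\tag{4}$$
where $C_0$ is a sufficiently large absolute constant. This schedule is monotone and uses neither $\omega$ nor $T$.

**Theorem 4.3 (Plain TD(0)).** Take any instance satisfying (1) and any $R\ge\max\{a^2,\|\theta^*\|\}$. Under (4), with probability at least $1-\alpha$, we have $\sup_t\|\theta_t\|\le3R$ and, for all $T\ge n_0$,
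$$\mathcal E(\bar\theta_T)\le C\log^{20}\!\Big(\frac{2T}\alpha\Big)\min\Big\{\frac{R^2}a\sqrt{\frac\tau T},\ \Big(\frac{R^2}{a^2}+a^2R\Big)\frac{\tau}{\omega T}\Big\}.$$

**Proposition 4.4 (Data dropping).** Let $m=\lceil\tau\log_2(64T)\rceil$ and $n=\lfloor T/m\rfloor$. If $n<36R$, output $0$. Otherwise, run TD(0) on every $m$-th transition with stepsize $\sqrt{R/n}$ and average the iterates. On each instance of $\mathcal M(R,\tau)$, with probability at least $3/4$, the error is at most
$$C\min\Big\{R,\sqrt{\frac{mR^3}T},\frac{mR}{\omega T}\Big\}.$$

Thus Theorem 4.1 is tight for all $R,\tau,T$, up to a factor $O(\sqrt{\log(2T)})$. The proofs are in Appendices C and D.

### 4.4 The Exact Frontier

Fix $\tau\ge\tau_0$. Call $(p,q)$ *attainable* by a family of methods if there is a $k\ge1$ with the following property. For every $R\ge2$ and $T\ge kR^k$, some method in the family guarantees
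$$\mathcal E\le k(\log T)^k\min\{R^p/\sqrt T,\ R^q/(\omega T)\}$$
with probability at least $3/4$ on each instance of $\mathcal M(R,\tau)$. The method may depend on $R$, $\tau$ and $T$.

**Corollary 4.5.** Consider TD(0) with a monotone schedule and output $\bar\theta_T$.

1. The pair $(p,q)$ is attainable if and only if $p\ge3/2$, $q\ge3/2$ and $2p+q\ge5$.
2. If the schedule may not depend on $R$, then $(p,q)$ is attainable if and only if $p\ge2$ and $q\ge2$.

*Proof.* For necessity in part 1, take $T=\lceil R^{k'}\rceil$ with $k'>\max\{k,q,2\}$, and let $R\to\infty$. All logarithms are then $R^{o(1)}$. Theorem 4.1 gives $p\ge3/2$, because $2/7+3/4>1$. The other two inequalities follow from (3).

For sufficiency, apply Theorem 4.3 with $a=R^\beta$ and $\beta\in[1/4,1/2]$. This gives the pair $(2-\beta,1+2\beta)$. Every pair in the stated region is coordinatewise at least one of these.

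In part 2, the choice $a=1$ gives $(2,2)$. Conversely, Theorem 4.2(2) at radius $R_0$ forces $S_T/\sqrt T\le(\log T)^{O(1)}$ for large $T$. Theorem 4.2(1), at radius $R$ and with $T=\lceil R^{k'}\rceil$, then gives $p,q\ge2$. ∎

## 5. Comparison and Limitations

The table omits logarithmic factors and burn-in times.

| Result | Coefficient of $1/\sqrt T$ | Coefficient of $1/(\omega T)$ | Tuned to $R$ |
|---|---|---|---|
| Lee and Orabona (2026) | $\tau R^2$ | $\tau^2R^2$ | no |
| Theorem 4.3, $a=1$ | $\sqrt\tau R^2$ | $\tau R^2$ | no |
| Theorem 4.3, $a=R^{1/4}$ | $\sqrt\tau R^{7/4}$ | $\tau R^{3/2}$ | yes |
| Theorem 4.3, $a=R^{1/2}$ | $\sqrt\tau R^{3/2}$ | $\tau R^2$ | yes |
| Proposition 4.4 (drops data) | $\sqrt\tau R^{3/2}$ | $\tau R$ | yes |
| Theorem 4.1 (lower bound) | $\sqrt\tau R^{3/2}$ | – | allowed |

The bound of Lee and Orabona has smaller logarithmic factors than Theorem 4.3 and needs no burn-in. We have not optimized either. Our frontier concerns the exponents of $R$ at fixed $\tau$, and its hard instances have $\gamma\to1$. It does not cover data-dependent stepsizes. We also leave open the best fast exponent over all estimators.

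## Appendix A. Proof of Theorem 4.1

**Instances.** Put
$$\varepsilon=R^{-1/2},\qquad\gamma=1-\varepsilon^2,\qquad\beta^2=\tfrac16\min\{1,\sqrt{\tau R/T}\},\qquad d=\lceil R/\beta^2\rceil .$$
The states are triples $(i,u,w)\in[d]\times\{\pm1\}^2$, and the initial state is fixed. The reward is always $1/10$. With $\mathbf e_i$ the standard basis of $\mathbb R^d$, the features are
$$\phi(i,u,w)=\tfrac13(1-\varepsilon uw,\ w\mathbf e_i)\in\mathbb R^{1+d}.$$

Only the transitions depend on the unknown vector $v\in\{\pm1\}^d$. At each step, $w$ is redrawn uniformly. Independently, with probability $1/\tau$, the pair $(i,u)$ is redrawn with $i$ uniform and $\mathbb E[u\mid i]=\beta v_i$. Otherwise $(i,u)$ is kept.

All transition probabilities are positive. The state is stationary once the pair has been redrawn, and $(1-1/\tau)^j\le2^{-j/\tau}$, so (1) holds.

**Fixed point.** For $\theta=3(x,y)$, we have $V_\theta=x+w(y_i-\varepsilon ux)$ and $\mathbb E[V_\theta(s')\mid s]=x$. Hence
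$$\tilde\theta^\top A\theta=\varepsilon^2\tilde xx+\mathbb E[(\tilde y_i-\varepsilon u\tilde x)(y_i-\varepsilon ux)].$$
So $A$ is symmetric, and
$$F(\theta)=\varepsilon^2(2-\beta^2)x^2+\frac1d\sum_i(y_i-\varepsilon\beta v_ix)^2\ \ge\ \frac{\|y\|^2}{2d}.\tag{5}$$
The inequality uses $2-\beta^2\ge\beta^2$ and $z^2+(y_i-z)^2\ge y_i^2/2$. The form is positive definite, so $\Phi$ has full column rank.

Since $b^\top\theta=x/10$, the fixed point minimizes $F(\theta)/2-x/10$. Therefore
$$x^*=\frac{R}{10(2-\beta^2)}\in\Big[\frac R{20},\frac R{10}\Big],\qquad y^*=\varepsilon\beta x^*v .$$
As $d\beta^2\le2R$, we get $\|\theta^*\|\le3\sqrt3\,x^*\le R$. All these instances therefore lie in $\mathcal M(R,\tau)$.

**Testing.** We use Assouad's argument. Reveal the redraw times to the estimator, which can only help it. If $v$ and $v'$ differ in one coordinate, the Kullback–Leibler divergence between the observations is
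$$\frac T{\tau d}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4T\beta^4}{\tau R}\le\frac19 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

Write $\hat\theta=3(\hat x,\hat y)$, and let $N$ count the coordinates with $\hat y_iv_i\le0$. For uniform $v$, we obtain $\mathbb EN\ge3d/8$. Since $N\le d$, this gives $\Pr(N\ge d/8)\ge2/7$. The same bound then holds for some fixed $v$. On that event, (5) applied to $\hat\theta-\theta^*$ gives
$$\mathcal E(\hat\theta)\ge\frac{(\varepsilon\beta x^*)^2}{16}\ge\frac{R\beta^2}{6400}.\qquad∎$$

## Appendix B. Proof of Theorem 4.2

### B.1 The one-state instance

Let $\lambda=\min\{1/R,1/(2S_T)\}$, and take $\phi=1$, $\gamma=1-\lambda$ and $r=\lambda R$. Then $\theta^*=R$ and $A=\omega=\lambda$. For every $t\le T$,
$$R-\theta_t=R\prod_{i<t}(1-\lambda\eta_i)\ge R(1-\lambda S_T)\ge R/2 .$$
Every convex combination of these iterates has $\mathcal E\ge\lambda R^2/4$. This proves part 1.

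### B.2 The four-state instance

Let $\kappa\le1/3$ be a small absolute constant, chosen below. Put $R_0=\kappa^{-4}$, $\varepsilon=R^{-1/2}\le\kappa^2$ and $\gamma=1-\varepsilon^2$.

The chain starts at $0$. Each *lap* is either $0\to1\to2\to0$ or $0\to0'\to1\to2\to0$, with probability $1/2$ each. This fixed chain is irreducible and aperiodic, so it satisfies (1) with an absolute constant $\tau_0$.

The features are $\phi=\kappa\psi$, where
$$\psi(0)=\psi(0')=(1,0),\qquad\psi(1)=(1,1),\qquad\psi(2)=(1+\varepsilon,1).$$
States $0$ and $1$ each have stationary mass $2/7$, which gives $\omega\ge\kappa^2/(11R)$.

Write $\theta=(x/\varepsilon^2,\,y/\varepsilon)$ and $u=1-x$. Let $\hat\delta$ be $\varepsilon/\kappa$ times the TD error. The table defines the rewards and lists the resulting values of $\hat\delta$.

| Transition | $r/\kappa$ | $\hat\delta$ |
|---|---|---|
| $0\to0'$ | $1$ | $\varepsilon u$ |
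| $0\to1$ or $0'\to1$ | $2$ | $\varepsilon+\varepsilon u+(1-\varepsilon^2)y$ |
| $1\to2$ | $1+\varepsilon$ | $x+\varepsilon(1+\varepsilon)u-\varepsilon^2y$ |
| $2\to0$ | $1$ | $\varepsilon u-x-y$ |

At $(x,y)=(1,0)$, the four values are $0,\varepsilon,1,-1$. The last three rows each occur once per lap, and $\varepsilon\psi(0)+\psi(1)-\psi(2)=0$. Hence $\theta^*=(R,0)$.

With $h_t=\kappa^2\eta_t\le\kappa^2$, the update from state $s$ is
$$x\leftarrow x+\varepsilon h_t\hat\delta\,\psi_1(s),\qquad y\leftarrow y+h_t\hat\delta\,\psi_2(s).$$

**Lemma B.1 (Pathwise bias).** If $\kappa$ is small enough, then for every monotone schedule, every trajectory and every $t$,
$$1-x_t\ge\frac{h_t}{4(8\varepsilon+h_t)}\ge\frac{\kappa^2}{32}\cdot\frac{\eta_t}{\varepsilon+\eta_t}.$$

*Proof.* **Step 1: one lap.** Suppose a lap starts at $(x,y)$ with $|x|,|y|\le1$ and ends at $(x',y')$. Let $h$ and $h'$ be the values of $h_t$ at the start of this lap and of the next, and put $\Delta=h-h'\ge0$. The constants in $O(\cdot)$ below do not depend on $\kappa$.

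A lap has at most four steps. During it, $\hat\delta=O(1)$ and $x$ moves by $O(\varepsilon h)$. The coordinate $y$ first changes on the transition $1\to2$, after which it equals $y+hx+O(\varepsilon h+\Delta)$. In terms of the values at the start of the lap, its last three errors are therefore
$$\begin{aligned}
\hat\delta_1&=\varepsilon+\varepsilon u+(1-\varepsilon^2)y+O(\varepsilon h),\\
\hat\delta_2&=x+\varepsilon(1+\varepsilon)u-\varepsilon^2y+O(\varepsilon h),\\
\hat\delta_3&=\varepsilon u-x-y-hx+O(\varepsilon h+\Delta).
\end{aligned}$$
Adding them gives
$$\begin{aligned}
\hat\delta_1+\hat\delta_2+(1+\varepsilon)\hat\delta_3&=(4+2\varepsilon)\varepsilon u-hx+O(\varepsilon|y|+\varepsilon h+\Delta),\\
\hat\delta_2+\hat\delta_3&=-(1+\varepsilon^2)y+O(\varepsilon u+h).
\end{aligned}$$
The optional step $0\to0'$ adds $\varepsilon u$ to the first sum. Every stepsize in the lap is within $\Delta$ of $h$. So, for an absolute constant $K\ge1$ and some $k\in[4,7]$,
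$$|x'-x-k\varepsilon^2hu+\varepsilon h^2x|\le K(\varepsilon^2h|y|+\varepsilon^2h^2+\varepsilon\Delta),\tag{6}$$
$$|y'|\le(1-h)|y|+K(\varepsilon hu+h^2+\Delta).\tag{7}$$
We take $K$ large enough that also $|x_t-x|\le K\varepsilon h$ throughout the lap. We then choose $\kappa$ small in terms of $K$.

**Step 2: an invariant.** Let $g(h)=h/(2(8\varepsilon+h))$. We claim that at the start of each lap,
$$|y|\le K(2\varepsilon+2h_0-h),\qquad x\ge-K\varepsilon(2h_0-h),\qquad Y:=u-2K\varepsilon^2|y|\ge g(h).$$
These bounds hold initially, and they imply $|x|,|y|\le1$.

The first bound is preserved by (7), because $\varepsilon u+h\le2\varepsilon+2h_0-h$.

For the second, if $x\ge0$ then $x'\ge-K\varepsilon h$, which suffices. If $x<0$, then $u\ge1$, and (6) gives
$$x'-x\ge\varepsilon^2h(4-K|y|-Kh)-K\varepsilon\Delta\ge-K\varepsilon\Delta .$$

For the third, combine (6) and (7), using $x=1-u$:
$$\begin{aligned}
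Y'&\ge Y-(7+2K^2\varepsilon)\varepsilon^2hu+\varepsilon h^2(1-u)+K\varepsilon^2h|y|-3K^2\varepsilon^2h^2-(K+2K^2\varepsilon)\varepsilon\Delta\\
&\ge Y-\varepsilon h(8\varepsilon+h)u+\tfrac12\varepsilon h^2+K\varepsilon^2h|y|-2K\varepsilon\Delta .
\end{aligned}$$
Substitute $u=Y+2K\varepsilon^2|y|$. The total coefficient of $|y|$ is nonnegative, so
$$Y'\ge\big(1-\varepsilon h(8\varepsilon+h)\big)Y+\tfrac12\varepsilon h^2-2K\varepsilon\Delta\ge g(h)-2K\varepsilon\Delta .$$
On $[0,\kappa^2]$, the derivative of $g$ is $4\varepsilon/(8\varepsilon+h)^2\ge2K\varepsilon$. Thus $Y'\ge g(h')$, which closes the induction.

**Step 3: inside a lap.** Since $g(h)\ge h/(18\kappa^2)\ge2K\varepsilon h$, we have
$$1-x_t\ge g(h)-K\varepsilon h\ge g(h)/2\ge g(h_t)/2 .\qquad∎$$

By Lemma B.1 and the Cauchy–Schwarz inequality,
$$1-\bar x_T\gtrsim\frac1{S_T}\sum_{t<T}\frac{\eta_t^2}{\varepsilon+\eta_t}\ge\frac{S_T}{\varepsilon T+S_T}\ge\frac12\min\Big\{1,a\sqrt{\frac RT}\Big\}.$$
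By (2), $\omega\,\mathcal E(\bar\theta_T)\ge\omega^2R^2(1-\bar x_T)^2$. Since $\omega R\gtrsim1$, part 2 follows.

### B.3 Proof of (3)

Since $K_f<cT$, part 1 forces $R^2/a^2<T$. It then gives $K_f\ge cR^2/a^2$ and $K_r\ge cR^2/a$. Part 2 gives $K_f\ge ca^2R$. Multiplying these inequalities yields $K_f^2\ge c^2R^3$ and $K_r^2K_f\ge c^3R^5$. ∎

**Remark B.2 (Other averages).** Fix one infinite monotone schedule, and let the output be any convex combination of $\theta_0,\dots,\theta_{T-1}$. Suppose the guarantee with constants $K_r,K_f$ holds for all large $T$. Then (3) still holds, with a smaller $c$.

Indeed, Section B.1 gives $S_T\ge a_*\sqrt T$ for all large $T$, where $a_*=c\max\{R^2/K_r,\,R/\sqrt{K_f}\}$. It follows that $\eta_{T-1}\ge a_*/(4\sqrt T)$ infinitely often, since otherwise $S_T\le O(1)+a_*\sqrt T/2$. At those times, Lemma B.1 gives $1-x_t\gtrsim\min\{1,a_*\sqrt{R/T}\}$ for every $t<T$. Hence $K_f\gtrsim a_*^2R$, which implies both inequalities.

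## Appendix C. Proof of Theorem 4.3

### C.1 Large noise forces curvature

Write $\mu(v)=\mathbb E_\pi V_v$.

**Lemma C.1.** For every $v$,
$$\operatorname{Var}_\pi(V_v)\le100\tau^2F(v),\qquad\sigma|\mu(v)|\le52\tau\big(\|v\|+R\sqrt{F(v)}\big).$$

*Proof.* Let $k=\lceil6\tau\rceil\le7\tau$. By (1), the operator $P^k-\mathbf 1\pi^\top$ has norm at most $1/8$ on $L^\infty$. Its norm on $L^1(\pi)$ is at most $2$. By interpolation, its norm on $L^2(\pi)$ is at most $1/2$. For the stationary chain, this and Minkowski's inequality give
$$\operatorname{Var}_\pi(V)\le\mathbb E(V(s_k)-V(s_0))^2\le2k^2\|V\|_{\rm Dir}^2 .$$
Together with $\operatorname{Var}_\pi(V)\le\|V\|_D^2$, this proves the first claim.

The second claim is immediate if $\sigma\le22\tau$, so assume $\sigma>22\tau$. Let $\bar r$ be the stationary mean reward. The first claim implies
$$|b^\top v-\bar r\mu(v)|\le10\tau\sqrt{F(v)}.\tag{8}$$
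Taking $v=\theta^*$ gives $\sigma^2\le|\bar r|R+11\tau\sigma$, so $|\bar r|\ge\sigma^2/(2R)$.

On the other hand, stationarity gives
$$b^\top v=v^\top A\theta^*=(1-\gamma)\mathbb E[V_vV_{\theta^*}]+\gamma\,\mathbb E\big[(V_v(s)-\mu(v))(V_{\theta^*}(s)-V_{\theta^*}(s'))\big].$$
By Cauchy–Schwarz, $|b^\top v|\le(1+10\sqrt2\,\tau)\sigma\sqrt{F(v)}$. With (8), this gives $|\bar r\mu(v)|\le26\tau\sigma\sqrt{F(v)}$. The lower bound on $|\bar r|$ completes the proof. ∎

### C.2 Concentration with a lag

For $n\ge1$ and $\alpha\in(0,1)$, set
$$L=\log(4n\tau/\alpha),\qquad m=\lceil\tau\log_2(4n)\rceil,\qquad\ell=\tau L^2 .$$
Then $\tau\le\ell$ and $m\lesssim\tau L\le\ell$. Let $\mathcal G_t=\sigma(s_0,\dots,s_t)$.

We use the following consequence of Pinelis (1994, Theorem 3.4), obtained by stopping. If a Euclidean martingale $N_k$ starts at zero, has increments bounded by $H'$, and has predictable quadratic variation $W_k$, then
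$$\Pr(\exists k:\|N_k\|\ge x,\ W_k\le w)\le2\exp\Big(-\frac{x^2}{2(w+H'x/3)}\Big).\tag{9}$$

**Lemma C.2.** Let $h_t$ be a $\mathcal G_{(t-m)_+}$-measurable function from transitions to a Euclidean space, with $\|h_t\|\le H$. With probability at least $1-\alpha$, for all $k\le n$,
$$\Big\|\sum_{t<k}(h_t(Z_t)-\pi_Zh_t)\Big\|\lesssim\Big(\ell\sum_{t<k}\pi_Z\|h_t\|^2\Big)^{1/2}+\ell H .$$
For scalar $h_t\ge0$, this implies $\sum_{t<k}h_t(Z_t)\lesssim\sum_{t<k}\pi_Zh_t+\ell H$.

*Proof.* The terms with $t<m$ contribute at most $2mH$. For $t\ge m$, the law of $Z_t$ given $\mathcal G_{t-m}$ is within $1/n$ of $\pi_Z$ in total variation. So the conditional mean of $h_t(Z_t)$ is within $2H/n$ of $\pi_Zh_t$, and its conditional second moment is at most $\pi_Z\|h_t\|^2+H^2/n$.

Along each residue class modulo $m+1$, the conditionally centered terms are martingale differences bounded by $2H$. Apply (9) to each class with $w=2^iH^2$, for $0\le i\le\lceil\log_2n\rceil$. By a union bound, every class satisfies $\|N_k\|\lesssim\sqrt{LW_k}+LH$ at all times. Sum over the classes using Cauchy–Schwarz. The last claim follows from $h_t^2\le Hh_t$. ∎

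### C.3 One epoch

Write $e_t=\theta_t-\theta^*$.

**Lemma C.3.** Run $n$ steps with a constant stepsize $\eta$, from any state and any $e_0$ with $\|e_0\|\le2R$. Suppose that $\rho>0$ is below a sufficiently small absolute constant and that
$$\eta^2\ell n\le\rho^2R,\qquad\eta\ell^3\le\rho^2,\qquad\eta^3\ell^2n\le\rho^2.\tag{10}$$
With probability at least $1-4\alpha$, every $k\le n$ with $\max_{t<k}\|e_t\|\le2R$ satisfies
$$\|e_k\|^2+\frac\eta2\sum_{t<k}F(e_t)\le\|e_0\|^2+C\rho R^2,\tag{11}$$
$$\Big\|e_k-e_0+\eta A\sum_{t<k}e_t\Big\|\lesssim\rho R+\eta^2\ell n\sqrt R.\tag{12}$$

*Proof.* Sums run over $t<k$ unless indicated. Put $u_t=e_{(t-m)_+}$, $w_t=e_t-u_t$ and $\mu_t=\mu(u_t)$, and define
$$G=\sum F(u_t),\qquad\Delta^2=\sum\delta_t^2,\qquad M^2=\sum\mu_t^2,\qquad B=\sigma\sqrt n+\sqrt G+R\sqrt\ell .$$
Each $w_t$ is a sum of at most $m$ updates, so
$$\sum\|w_t\|^2\le\eta^2m^2\Delta^2.\tag{13}$$

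**Step 1: concentration.** Apply Lemma C.2 to the four functions
$$\delta(u_t,z)^2,\qquad(V_{u_t}(s)-\mu_t)^2,\qquad\delta(u_t,z)V_{u_t}(s),\qquad\delta(u_t,z)\phi(s).$$
Set them to zero when $\|u_t\|>2R$, which does not affect the sums considered. The first three are then $O(R^2)$ and the fourth is $O(R)$. The last two have stationary means $-F(u_t)$ and $-Au_t$. Lemmas 3.1 and C.1 give
$$\sum\delta(u_t,Z_t)^2\lesssim B^2,\qquad\sum(V_{u_t}(s_t)-\mu_t)^2\lesssim\tau^2G+\ell R^2,\tag{14}$$
$$\sum\delta(u_t,Z_t)V_{u_t}(s_t)\le-G+CR\sqrt\ell B,\qquad\Big\|\sum\big(\delta(u_t,Z_t)\phi_t+Au_t\big)\Big\|\lesssim\sqrt\ell B.\tag{15}$$
We have $|\delta_t-\delta(u_t,Z_t)|\le2\|w_t\|$, and $\eta m$ is small. So (13) and (14) yield $\Delta\lesssim B$.

**Step 2: the lag error.** The update gives
$$\|e_k\|^2-\|e_0\|^2\le2\eta\sum\delta_tV_{e_t}(s_t)+\eta^2\Delta^2 .$$
Decompose each summand as
$$\begin{aligned}
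\delta_tV_{e_t}(s_t)={}&\delta(u_t,Z_t)V_{u_t}(s_t)+\delta_t\phi_t^\top w_t+(V_{u_t}(s_t)-\mu_t)(\gamma\phi_{t+1}-\phi_t)^\top w_t\\
&-(1-\gamma)\mu_t\phi_{t+1}^\top w_t+\mu_t(\phi_{t+1}-\phi_t)^\top w_t .
\end{aligned}$$
The first term is controlled by (15). By (13), the second sums to at most $\eta m\Delta^2$. The third and fourth sum to $O(\eta m\Delta(\tau\sqrt G+R\sqrt\ell))$, by (13), (14) and $(1-\gamma)|\mu_t|\le\sqrt{F(u_t)}$.

For the fifth, let $X_t=\mu_tw_t$, so that $X_0=0$. Summation by parts gives
$$\sum(\phi_{t+1}-\phi_t)^\top X_t=\sum_{t=1}^{k-1}(\phi_k-\phi_t)^\top(X_t-X_{t-1}).$$
With $\delta_j=0$ for $j<0$, we have
$$\|X_t-X_{t-1}\|\le\eta|\mu_t|(|\delta_{t-1}|+|\delta_{t-m-1}|)+\eta|\delta_{t-m-1}|\,\|w_{t-1}\| .$$
So the fifth term sums to $O(\eta M\Delta+\eta^2m\Delta^2)$. Altogether,
$$\|e_k\|^2-\|e_0\|^2+2\eta G\lesssim\eta\sqrt\ell BR+\eta^2\ell B^2+\eta^2\ell B(\tau\sqrt G+R\sqrt\ell)+\eta^2MB.\tag{16}$$

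**Step 3: absorbing the errors.** Let $Y=(R^2+\eta G)^{1/2}$. By (10) and $\sigma^2\le2R$,
$$\eta\sqrt\ell B\lesssim\rho Y,\qquad\eta\sqrt\ell(\tau\sqrt G+R\sqrt\ell)\lesssim\rho Y .$$
The first three terms on the right of (16) are therefore $O(\rho Y^2)$.

For the last term, Lemma C.1 gives $\sigma M\lesssim\tau R(\sqrt n+\sqrt G)$. Also $M\le2R\sqrt n$. Hence
$$\begin{aligned}
\eta^2MB&\lesssim\eta^2\tau nR+\eta^2\tau R\sqrt{nG}+\eta^2R^2\sqrt{n\ell}\\
&=(\eta^2\tau n)R+\sqrt{\eta^3\tau^2n}\,R\sqrt{\eta G}+\sqrt{\eta^3n}\sqrt{\eta\ell}\,R^2\ \lesssim\ \rho Y^2 .
\end{aligned}$$
For small $\rho$, we conclude that $\|e_k\|^2+\eta G\le\|e_0\|^2+C\rho R^2$. In particular, $Y\lesssim R$.

Finally, $F(e_t)\le2F(u_t)+4\|w_t\|^2$, and $\eta\sum\|w_t\|^2\lesssim\eta\ell(\eta\sqrt\ell B)^2\lesssim\rho R^2$. This proves (11).

**Step 4: the averaged residual.** The vector in (12) equals $\eta\sum(\delta_t\phi_t+Ae_t)$. Replacing $e_t$ by $u_t$ changes each summand by at most $4\|w_t\|$. By (13) and (15), its norm is at most a constant times
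$$\eta\sqrt\ell B+\eta^2\ell\sqrt nB\lesssim\rho R+\eta^2\ell n\sigma+\sqrt{\eta^3\ell^2n}\,\big(\sqrt{\eta G}+R\sqrt{\eta\ell}\big).$$
Now (10) gives (12). ∎

### C.4 Combining the epochs

In epoch $j$, apply Lemma C.3 conditionally on the past, with
$$\alpha_j=\alpha/(8\cdot2^j),\qquad\ell_j=\tau L_j^2,\qquad\rho_j=C_0^{-1/2}L_j^{-2}.$$
The schedule (4) and $n_j\ge a^6\tau^5$ give
$$\eta^2\ell_jn_j\le\rho_j^2a^2\le\rho_j^2R,\qquad\eta\ell_j^3=\frac{a\tau^{5/2}}{\sqrt{n_j}}\rho_j^2\le\rho_j^2,\qquad\eta^3\ell_j^2n_j\le\frac{a^3\sqrt\tau}{\sqrt{n_j}}\rho_j^2\le\rho_j^2 .$$
So (10) holds. The failure probabilities sum to $\alpha$. Since $L_j\ge j+1$, we also have $\sum_j\rho_j\le2C_0^{-1/2}$.

Initially $\|e_0\|\le R$. For large $C_0$, summing (11) gives
$$\|e_T\|^2+\tfrac12\sum_{t<T}\eta_tF(e_t)\le2R^2$$
whenever $\max_{t<T}\|e_t\|\le2R$. By induction, this holds for all $T$. It follows that $\sup_t\|\theta_t\|\le3R$ and, by convexity, $\mathcal E(\bar\theta_T)\le4R^2/S_T$.

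Summing (12) gives $S_T\|A(\bar\theta_T-\theta^*)\|\lesssim R+a^2\sqrt R$. By (2),
$$\mathcal E(\bar\theta_T)\lesssim\frac{R^2+a^4R}{\omega S_T^2}.$$
For $T\ge n_0$, the epoch containing step $T-1$ has $n_j\le2T$ and $L_j\lesssim\log(2T/\alpha)$. Hence
$$S_T\ge T\eta_{T-1}\gtrsim\frac{a\sqrt{T/\tau}}{\log^{10}(2T/\alpha)}.$$
Both rates follow. ∎

## Appendix D. Proof of Proposition 4.4

If $n<36R$, then $T/m\le37R$. Lemma 3.1 and (2) give $\mathcal E(0)\le\min\{R,1/\omega\}$, which proves the claim in this case.

Otherwise, $\eta=\sqrt{R/n}\le1/6$ and $n\ge T/(2m)$. By (1), the joint law of $(Z_{im-1})_{1\le i\le n}$ is within $4n2^{-m/\tau}\le1/16$ of $\pi_Z^{\otimes n}$ in total variation. Under the product law, Lemma 3.1 gives
$$\mathbb E\|e_{i+1}\|^2\le\mathbb E\|e_i\|^2-\eta\,\mathbb EF(e_i)+12\eta^2R .$$
Thus $\mathbb E\|e_n\|^2+\eta\sum_{i<n}\mathbb EF(e_i)\le13R^2$. The average $\bar e=n^{-1}\sum_{i<n}e_i$ therefore satisfies $\mathbb EF(\bar e)\le13\sqrt{R^3/n}$.

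Moreover, $\eta nA\bar e=e_0-e_n+\eta N$, where $N$ is a sum of martingale differences with
$$\mathbb E\|\eta N\|^2\le6\eta^2\sum_{i<n}\big(\sigma^2+\mathbb EF(e_i)\big)\lesssim R^2 .$$
By (2), $\mathbb EF(\bar e)\lesssim R/(\omega n)$. Apply Markov's inequality with failure probability $1/8$ to the smaller of the two bounds, and add the total variation error. Since $\sqrt{R^3/n}\le R$, the claim follows. ∎
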